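# ON THE REFLECTION OF THE STEP LENGTH ALONG THE PROJECTED-GRADIENT PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bound constraints and the identity Hessian, a projected-gradient step of length $2-\alpha$ is never worse than the step of length $\alpha\in(0,1]$. We ask what remains of this inequality, due to Dostál, when the Hessian, the feasible set, or the inner product is changed. For a convex quadratic function with Hessian $A$ and $0<\alpha\le\|A\|^{-1}$, the step $2\|A\|^{-1}-\alpha$ yields at least $3/4$ of the decrease given by the step $\alpha$ on any closed convex set. It yields at least $0.9026\ldots$ of that decrease on any set that satisfies Dostál's inequality. Both constants are sharp. We then determine the polyhedra with nonempty interior and the planar convex bodies that satisfy the inequality, and the closed convex sets of any dimension that satisfy it for every inner product.

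**Key words.** Gradient projection, step length, subsymmetric set, preconditioning, support function.

**AMS subject classifications.** 65K05, 90C20, 52A20.

**1. Introduction.** Consider the minimization of a convex quadratic function $f$ with Hessian $A$ over a nonempty closed convex set $\Omega\subseteq\mathbb R^n$. Let $P$ be the Euclidean projection onto $\Omega$, fix $x\in\Omega$, and denote the decrease along the projected-gradient path by
$$D(\alpha)=f(x)-f\big(P(x-\alpha\nabla f(x))\big).$$
Schöberl [9] estimated the rate of convergence for steps $\alpha\le\|A\|^{-1}$. Dostál [5] reached $2\|A\|^{-1}$ by showing that $\Omega=\{x:x\ge\ell\}$ satisfies
$$\|P(x+(2-s)v)-(x+v)\|\le\|P(x+sv)-(x+v)\| \tag{1.1}$$
for all $x\in\Omega$, $v\in\mathbb R^n$ and $s\in(0,1]$. In other words, $D(2-s)\ge D(s)$ if $A=I$. Sets with this property are called *subsymmetric*. Work on contact problems with friction [1, 2] added balls, ellipses and their products to the examples, and it is known that not every convex set is subsymmetric. Later, Taylor, Hendrickx and Glineur [10] found the exact worst-case rate for strongly convex problems, for all convex sets and all $\alpha\le2\|A\|^{-1}$.

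A worst-case rate, however, does not compare two steps on the same problem. Inequality (1.1) does, but only for the identity Hessian. The closest comparison for general $f$ appears to be that of Wei, Zhu and Xia [11]. They show that a step of length at most $\|A\|^{-1}$ attains at least $0.839\ldots$ of the best decrease available within the same distance from $x$. Longer steps are not covered.

We answer two questions. The first is how much can be lost on a given problem by reflecting the step length about $\|A\|^{-1}$. Theorem 5.3 gives the sharp answers, one for arbitrary closed convex sets and a better one for subsymmetric sets.

The second is which sets are subsymmetric, and which remain so under every preconditioning. Section 3 classifies the subsymmetric polyhedra with nonempty interior and, with no smoothness assumption, the subsymmetric planar convex bodies. (A convex body is a compact convex set with nonempty interior.) Section 4 treats all inner products at once. One might expect only ellipsoids to remain. In fact, for $n\ge2$, the bodies that remain are described by a third-order inequality for the support function. They include a $C^3$-neighborhood of the ball, and each of them is an ellipsoid up to a factor independent of $n$.

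**2. Two reformulations of subsymmetry.** We write $y\cdot z=y^Tz$ and denote the normal cone of $\Omega$ at $p$ by $N(p)$. For $x,p,q\in\Omega$, $\xi\in N(p)$ and $\eta\in N(q)$, we shall use the nonnegative numbers
$$a=\xi\cdot(p-q),\quad b=\eta\cdot(q-p),\quad h=\xi\cdot(p-x),\quad k=\eta\cdot(q-x). \tag{2.1}$$
For the path $p(t)=P(x+tv)$, let $w(t)=v\cdot p(t)$.

LEMMA 2.1. *For a fixed $x\in\Omega$, the following statements are equivalent.*

(i) *Inequality (1.1) holds for all $v$ and $s\in(0,1]$.*

(ii) *For all $v$ and $0<s<t$, the points $p=p(s)$, $q=p(t)$ and the normals $\xi=x+sv-p$, $\eta=x+tv-q$ satisfy $a\le b$.*

(iii) *For all $v$, the function $w$ is concave on $(0,\infty)$.*

*Proof.* By rescaling $v$, we may take $s+t=2$ in (ii). Then
$$\|p-x-v\|^2-\|q-x-v\|^2=(\xi+\eta)\cdot(q-p)=b-a, \tag{2.2}$$
so (i) and (ii) are equivalent.

The path is Lipschitz, and the linear function with gradient $x+rv-p(r)$ attains its maximum over $\Omega$ at $p(r)$. Hence $(x+rv-p(r))\cdot p'(r)=0$ almost everywhere, and the derivative of $\frac12\|p(r)-x-v\|^2$ is $(r-1)w'(r)$. Therefore
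$$\frac{b-a}2=\int_s^t(1-r)w'(r)\,dr=\int_s^tw(r)\,dr-(t-s)\frac{w(s)+w(t)}2 .$$
Thus (ii) says that the trapezoidal rule never overestimates the integral of $w$. This holds if $w$ is concave. If $w$ is not concave, it lies strictly below one of its chords between the endpoints of that chord, and the rule overestimates there. $\square$

As $P$ is continuous, it suffices to check these conditions for interior points $x$ whenever $\Omega$ has any.

**3. Subsymmetric polyhedra and planar bodies.** The first half of the next proof adapts a comparison argument familiar from parametric complementarity problems [3]. The second half is related to the study in [6] of regularization paths that leave a face.

THEOREM 3.1. *Let $\Omega=\{y:e_i\cdot y\le\ell_i,\ i=1,\dots,m\}$ have nonempty interior, and let no inequality be redundant. Then $\Omega$ is subsymmetric if and only if $e_i\cdot e_j\le0$ for all $i\ne j$.*

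*Proof.* Assume the sign condition, and let $x=0$ be an interior point, so that $\ell_i>0$. In Lemma 2.1(ii), write $\xi=s\sum\lambda_ie_i$ and $\eta=t\sum\mu_ie_i$, with nonnegative multipliers supported on the constraints active at $p$ and $q$, respectively. Put $z=\lambda-\mu$, so that $p/s-q/t=-\sum z_ie_i$.

Suppose that $J=\{i:z_i>0\}$ is not empty, and let $e=\sum_{i\in J}z_ie_i$. For $i\in J$ we have $e_i\cdot(p/s-q/t)\ge\ell_i(1/s-1/t)>0$. This gives the contradiction
$$0<e\cdot(p/s-q/t)=-\|e\|^2-\sum_{i\in J,\ j\notin J}z_iz_j\,e_i\cdot e_j\le0 .$$
Hence $\lambda\le\mu$. Every constraint with $\lambda_i>0$ is then active at $q$, and $a=0\le b$.

Conversely, let $e_i\cdot e_j>0$ with $i\neq j$, and take $x$ in the relative interior of the $j$th facet. Its projection $x+\rho e_i$, $\rho>0$, onto the hyperplane of the $i$th facet $F$ violates the $j$th constraint. Write this projection as $p+u$, where $p$ is its nearest point in $F$. Then $u\ne0$ and $u\perp e_i$.

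The tangent cone of $F$ at $p$ spans $e_i^\perp$ and $u$ is normal to it, so $-u$ is not. The projection $d$ of $-u$ onto this cone is therefore nonzero, and $-(u+d)$ is a normal of $F$ at $p$ orthogonal to $d$. For small $\varepsilon>0$, the point $q=p+\varepsilon d$ lies in $F$, and $-(u+d)$ is also normal to $F$ at $q$.

Take $v=\lambda e_i-u/2$, $s=1$ and $t=2+2\varepsilon$. Then
$$x+sv-p=u/2+(\lambda-\rho)e_i,\qquad x+tv-q=-\varepsilon(u+d)+(t\lambda-\rho)e_i .$$
A normal of $F$ becomes a normal of $\Omega$ when a large multiple of $e_i$ is added. Thus $p=p(s)$ and $q=p(t)$ for large $\lambda$, while $a=\varepsilon\|d\|^2/2>0=b$. $\square$

By a theorem of Coxeter [4], the bounded polyhedra that satisfy this sign condition are the orthogonal products of simplices without obtuse dihedral angles.

In the plane, we orient $\partial\Omega$ counterclockwise and denote the outer unit normal and the unit tangent by $\nu$ and $\tau$. A *corner* is a boundary point with more than one outer unit normal.

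THEOREM 3.2. *A convex body $\Omega\subset\mathbb R^2$ is subsymmetric if and only if both of the following conditions hold.*

(i) *The interior angle at each corner is at most $\pi/2$. In particular, there are at most four corners.*

(ii) *Away from the corners, $\partial\Omega$ is of class $C^2$, its curvature $\kappa$ is a locally Lipschitz function of the arc length, and at each point $y$ where $\kappa'$ exists,*
$$\kappa'\,(x-y)\cdot\tau\le3\kappa\Big(1+\sqrt{\kappa\,(y-x)\cdot\nu}\Big)^2\qquad\text{for all }x\in\Omega. \tag{3.1}$$

*Proof.* We first compute $w'$ without any regularity assumption. The points at distance one from $\Omega$ form a closed $C^{1,1}$ curve. Parametrize it by its arc length $u$ as $y(u)+\nu(u)$, where $y(u)$ is the projection onto $\Omega$, and let $\tau(u)$ be its unit tangent. The maps $y,\nu,\tau$ are Lipschitz, and almost everywhere
$$y'=j\tau,\qquad\nu'=(1-j)\tau,\qquad\tau'=-(1-j)\nu$$
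for a measurable function $j$. Monotonicity of the normal cone gives $0\le j\le1$. Each exterior point is uniquely of the form $y(u)+r\nu(u)$ with $r>0$, and $(u,r)$ is a locally Lipschitz function of the point.

Fix an interior point $x$ and $v\ne0$, and put
$$h=(y-x)\cdot\nu,\qquad z=(y-x)\cdot\tau,\qquad\zeta=v\cdot\tau .$$
We always have $w'\le\|v\|^2$, with equality until the ray $x+tv$ leaves $\Omega$. Afterwards $x+tv=y(u)+r\nu(u)$, so that $t\zeta=z$ and $t\,v\cdot\nu=h+r$.

If $\zeta$ ever vanishes, the ray lies on a normal line, the path is constant after the exit, and $w$ is concave. Otherwise $t=z/\zeta$ and $r$ are locally Lipschitz functions of $u$, so $t\mapsto u$ is locally bi-Lipschitz. With $E=j+r(1-j)$, differentiation gives, almost everywhere,
$$\frac{dr}{dt}=\frac{h+r}t,\qquad\frac{du}{dt}=\frac\zeta E,\qquad w'=\zeta^2\frac jE . \tag{3.2}$$
If $j$ is Lipschitz near $u$ and differentiable at $u$, a second differentiation gives
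$$t\,w''=\frac{\zeta^2}{E^3}\Big(rzj'-3j(1-j)(h+r)E\Big). \tag{3.3}$$
By minimizing $(h+r)E/r$, we see that the last factor is nonpositive for all $r>0$ exactly when
$$zj'\le3j(1-j)\Big(\sqrt j+\sqrt{h(1-j)}\Big)^2. \tag{3.4}$$
Where $j>0$, the arc length element of $\partial\Omega$ is $j\,du$. There $\kappa=(1-j)/j$ and $\kappa'=-j'/j^3$, so (3.4) is the same as (3.1).

*Sufficiency.* Assume (i) and (ii). By symmetry we may suppose $\zeta>0$, so that $u$ increases and $z>0$. Until the path reaches a corner, $w'$ is nonincreasing by (3.3). A corner corresponds to an interval $[u_1,u_2]$ on which $j=0$. The vector $\tau(u_2)$ generates a side of the tangent cone at the corner. This cone has angle at most $\pi/2$ and contains $x-y$ in its interior, so $z(u_2)<0$. Hence $u$ never reaches $u_2$, and $w'=0$ from then on. Thus $w$ is concave, and Lemma 2.1 applies.

*Necessity.* Call $u$ regular if the line $y(u)+\mathbb R\nu(u)$ meets the interior of $\Omega$. The regular values form an open set. If $u_0$ is regular, choose an interior point $x$ with $z(u_0)>0$ and take the ray from $x$ through $y(u_0)+\nu(u_0)$. Near $u_0$, (3.2) gives
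$$j=\frac{rW}{1-W+rW},\qquad W=w'/\zeta^2\in[0,1].$$
Here $r$ and $\zeta$ are positive Lipschitz functions of $u$, and $w'$ is nonincreasing in $u$ by Lemma 2.1. The fraction is nondecreasing in $W$ and locally Lipschitz in $(W,r)$. Consequently,
$$j(u_2)-j(u_1)\le C(u_2-u_1)$$
for $u_1<u_2$ near $u_0$ and outside a null set. A point $x$ with $z(u_0)<0$ reverses the motion and gives the same bound for $j(u_1)-j(u_2)$. Thus $j$ has a locally Lipschitz representative on the regular set.

We can now apply (3.3) to the ray from any interior $x$ through any $y(u)+r\nu(u)$. This proves (3.4) at each regular $u$ where $j'$ exists, and by continuity for all $x\in\Omega$. With the two choices of $x$ above, (3.4) gives $|j'|\le Cj$ locally. Hence, on an interval of regular values, $j$ vanishes either identically or nowhere.

If $y(u)$ is an obtuse corner or is not a corner, then $-\nu(u)$ is interior to the tangent cone, so $u$ is regular. At an obtuse corner, $j$ would therefore vanish on an interval larger than the maximal one on which $y$ equals that corner. This is impossible, which proves (i). Away from the corners, $y$ is constant on no interval, so $j>0$ and (ii) follows. $\square$

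The proof shows that each smooth boundary arc is either a segment or has positive curvature throughout. For example, the unit disc of the $\ell_p$-norm is subsymmetric only for $p=1,2,\infty$, and a rectangle with slightly rounded corners is not subsymmetric.

**4. Subsymmetry for every inner product.** A symmetric positive definite preconditioner $M$ replaces the gradient by $M^{-1}\nabla f(x)$ and the inner product by $y\cdot Mz$. We call $\Omega$ *affinely subsymmetric* if it is subsymmetric for each such inner product. Equivalently, all its images under invertible affine maps are subsymmetric. We begin by eliminating $M$.

LEMMA 4.1. *A nonempty closed convex set $\Omega$ is affinely subsymmetric if and only if, for all $x,p,q\in\Omega$, $\xi\in N(p)$ and $\eta\in N(q)$, the numbers (2.1) satisfy*
$$\big|\sqrt{ak}-\sqrt{bh}\big|\le\sqrt{2ab}. \tag{4.1}$$

*Proof.* For the inner product given by $M$, the points $p,q$ are the projections of $x+sv$, $x+tv$ exactly when
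$$\xi=M(x+sv-p)\in N(p),\qquad\eta=M(x+tv-q)\in N(q). \tag{4.2}$$
By Lemma 2.1, subsymmetry means that (4.2) with $0<s<t$ implies $a\le b$. For $\omega\in(0,1)$, put $z=\omega(q-x)-(p-x)$ and $\zeta=\xi-\omega\eta$. Then
$$\omega^{-1}\zeta\cdot z=(1-\omega)(k-h/\omega)-(a+b). \tag{4.3}$$
If $k>h$, the supremum of $(1-\omega)(k-h/\omega)$ over $\omega\in(0,1)$ is $(\sqrt k-\sqrt h)^2$.

Assume (4.1), and suppose that (4.2) holds with $a>b$. For $\omega=s/t$ we have $\zeta=Mz$, so (4.3) is nonnegative. Hence $k>h$ and $\sqrt k\ge\sqrt h+\sqrt{a+b}$. But (4.1) gives
$$\sqrt k\le\sqrt{hb/a}+\sqrt{2b}<\sqrt h+\sqrt{a+b},$$
a contradiction.

Now suppose that (4.1) fails, say $\sqrt{ak}>\sqrt{bh}+\sqrt{2ab}$. Scaling $\eta$ multiplies $b$ and $k$ by the same factor. If $b>0$, choose the factor so that $b$ is slightly smaller than $a$. If $b=0$, choose it large. In both cases we obtain $b<a$ and $\sqrt k>\sqrt h+\sqrt{a+b}$, so $\zeta\cdot z>0$ for some $\omega$. The matrix
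$$M=I-\frac{zz^T}{\|z\|^2}+\frac{\zeta\zeta^T}{\zeta\cdot z}$$
is positive definite and maps $z$ to $\zeta$. Then (4.2) holds with $s=\omega$, $t=1$ and $v=q-x+M^{-1}\eta$, although $a>b$. $\square$

For the rest of this section, $\Omega$ is a convex body and $n\ge2$. For an interior point $x$ and linearly independent vectors $\xi,e$, consider the positive convex function
$$\gamma(\theta)=\max_{y\in\Omega}\,(\xi+\theta e)\cdot(y-x),\qquad\theta\in\mathbb R. \tag{4.4}$$

LEMMA 4.2. *If (4.1) holds, then $\gamma''$ exists, is positive and locally Lipschitz, and wherever $\gamma'''$ exists,*
$$|3\gamma'\gamma''+\gamma\gamma'''|\le6\,\gamma^{1/2}(\gamma'')^{3/2}. \tag{4.5}$$

*Proof.* By shifting $\xi$, it is enough to prove the regularity near $\theta=0$. Let $\gamma'$ denote the right derivative, let $|\theta|\le2$ and $0<\varepsilon\le1$, and let $C$ stand for constants independent of $\theta$ and $\varepsilon$.

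Apply (4.1) to the normals $\xi+\theta e$ and $\xi+(\theta+\varepsilon)e$, at maximizers $p,q$ with $e\cdot(p-x)=\gamma'(\theta)$ and $e\cdot(q-x)=\gamma'(\theta+\varepsilon)$. Then $h=\gamma(\theta)$, $k=\gamma(\theta+\varepsilon)$, and
$$b=B(\varepsilon):=\gamma(\theta+\varepsilon)-\gamma(\theta)-\varepsilon\gamma'(\theta),\qquad a+b=\varepsilon B'(\varepsilon).$$
Multiplying (4.1) by $\sqrt{ak}+\sqrt{bh}$ gives $|ak-bh|\le C(a+b)^{3/2}$. Since $|k-h|\le C\varepsilon$ and $h$ is bounded away from zero,
$$|a-b|\le C\big(\varepsilon+\sqrt{a+b}\big)(a+b). \tag{4.6}$$

We use (4.6) twice. First, the trivial bound $a+b\le C\varepsilon$ gives $2B\le(1+C\sqrt\varepsilon)\varepsilon B'$. Thus $\varepsilon^{-2}\exp(4C\sqrt\varepsilon)B(\varepsilon)$ is nondecreasing, and $B(\varepsilon)\le C\varepsilon^2$. By convexity, $a+b\le B(2\varepsilon)\le C\varepsilon^2$ for $\varepsilon\le1/2$. Second, inserting this bound in (4.6) gives
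$$\pm(a-b)\le C\varepsilon(a+b). \tag{4.7}$$

These two inequalities are linear in $\gamma$ and invariant under translation of $\theta$. They therefore hold on $[-1,1]$ for the mollifications of $\gamma$ by nonnegative kernels of small support. At a point where a function is three times differentiable,
$$b=\tfrac12\gamma''\varepsilon^2+\tfrac16\gamma'''\varepsilon^3+o(\varepsilon^3),\qquad a=\tfrac12\gamma''\varepsilon^2+\tfrac13\gamma'''\varepsilon^3+o(\varepsilon^3). \tag{4.8}$$
Hence the mollifications satisfy $|\gamma'''|\le C\gamma''$. Their second derivatives have uniformly bounded integrals over $[-1,1]$, so by Gronwall's inequality they are uniformly bounded and uniformly Lipschitz.

In the limit, $\gamma''$ is locally Lipschitz and $|\gamma'''|\le C\gamma''$ holds locally almost everywhere. The zero set of $\gamma''$ is thus open and closed in $\mathbb R$. Since $\Omega$ has interior points, $\gamma$ is not affine, so $\gamma''>0$. Finally, where $\gamma'''$ exists, (4.8) gives
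$$\lim_{\varepsilon\to0+}\Big(\sqrt{k/b}-\sqrt{h/a}\Big)=\frac{3\gamma'\gamma''+\gamma\gamma'''}{3\sqrt2\,\gamma^{1/2}(\gamma'')^{3/2}},$$
and by (4.1) the modulus of this limit is at most $\sqrt2$. $\square$

The planar classification now supplies the converse.

THEOREM 4.3. *A convex body $\Omega\subset\mathbb R^n$, $n\ge2$, is affinely subsymmetric if and only if every function (4.4) has a positive, locally Lipschitz second derivative and satisfies (4.5) wherever $\gamma'''$ exists.*

*Proof.* Necessity follows from Lemmas 4.1 and 4.2.

For sufficiency, first let $n=2$. Let $H(\phi)$ be the support function of $\Omega-x$ as a function of the normal angle, and let $R=H+H''$. For $\xi=\nu(\phi)$ and $e=\tau(\phi)$,
$$\gamma(\theta)=\sqrt{1+\theta^2}\,H(\phi+\arctan\theta),\qquad\gamma''(\theta)=(1+\theta^2)^{-3/2}R(\phi+\arctan\theta).$$
Thus $R$ is positive and Lipschitz, so $\partial\Omega$ has no corners and has Lipschitz curvature $\kappa=1/R$. At $\theta=0$, (4.5) reads
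$$|3H'R+HR'|\le6H^{1/2}R^{3/2}. \tag{4.9}$$
From $4XY\le(X+Y)^2$ we obtain $H'R'\le3R^2$. As $H'=(y-x)\cdot\tau$ and $\kappa'=-R'/R^3$, this says that $\kappa'\,(x-y)\cdot\tau\le3\kappa$. Hence $\Omega$ is subsymmetric by Theorem 3.2. The hypothesis is affinely invariant, so $\Omega$ is affinely subsymmetric and satisfies (4.1).

For general $n$, take data as in Lemma 4.1. Choose a linear map $T$ onto $\mathbb R^2$ such that $\xi=T^T\xi_0$ and $\eta=T^T\eta_0$ for some $\xi_0,\eta_0$. The body $T\Omega$ inherits the hypothesis. The vectors $\xi_0,\eta_0$ are normal to it at $Tp,Tq$, and the numbers (2.1) are unchanged. Hence (4.1) holds for $\Omega$. $\square$

Inequality (4.5) resembles self-concordance [7], and part (ii) below is analogous to the approximation of a domain by Dikin ellipsoids.

COROLLARY 4.4. *Let $n\geq2$.*

(i) *A convex body is affinely subsymmetric if its support function on the unit sphere is sufficiently close to $1$ in $C^3$. In particular, every ellipsoid is affinely subsymmetric.*

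(ii) *Every affinely subsymmetric convex body has a translate that lies between $\mathcal E$ and $60\,\mathcal E$ for some ellipsoid $\mathcal E$ centered at the origin.*

*Proof.* (i) It suffices to check (4.5) at $\theta=0$. There it is unaffected by positive scalings of $\xi$ and $e$. It is also unaffected by the substitution $e\to e+\lambda\xi$, which changes $(\gamma,\gamma',\gamma'',\gamma''')$ into $(\gamma,\gamma'+\lambda\gamma,\gamma'',\gamma'''-3\lambda\gamma'')$. So we need only verify (4.9) for the orthogonal projections of the body onto planes.

By Blaschke's rolling theorem [8], such a projection lies in each disc of radius $\max R$ that touches it with the same outer normal. This means that $H^2+H'^2\le2H\max R$. By the Cauchy–Schwarz inequality, (4.9) then follows from
$$\Big(1+\big(R'/(3R)\big)^2\Big)\max R\le2R,$$
which holds when $R$ is close to $1$ in $C^1$.

(ii) By continuity, (4.5) holds for every base point $x\in\Omega$. By Alexandrov's theorem [8], the support function $\sigma$ of $\Omega$ has a second-order expansion at some $\xi\ne0$. Let $p=\nabla\sigma(\xi)$, and place the origin at a minimizer of $\xi\cdot y$ over $\Omega$. The Hessian of $\sigma$ at $\xi$ is positive definite on $p^\perp$ by Lemma 4.2. After scaling $\xi$ and changing coordinates linearly, we may assume that $\xi=p$ is the first coordinate vector and that this Hessian is the identity on $p^\perp$. Then $0\le y_1\le1$ on $\Omega$.

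Fix a unit vector $e\perp p$ and let $\gamma(\theta)=\sigma(\xi+\theta e)$, so that $\gamma(0)=\gamma''(0)=1$ and $\gamma'(0)=0$. Let $\lambda$ be a limit point of $\gamma'''(\theta)/3$ as $\theta\to0$. With the base point $y\in\Omega$, (4.5) gives $|\lambda(1-y_1)-e\cdot y|\le2$. Taking $y=0$ shows that $|\lambda|\le2$, so $|e\cdot y|\le4$ on $\Omega$. Therefore $\Omega-p/2$ lies in the ball of radius $\sqrt{65}/2$.

Next, let $m=\sigma(e)$. On $[0,1]$ we have $0\le\gamma'\le m$ and $1\le\gamma\le1+m$, and (4.5) gives
$$\big|\big((\gamma^3\gamma'')^{-1/2}\big)'\big|\le3\gamma^{-2}\le3 .$$
Thus $\gamma''\ge(1+m)^{-3}(1+3\theta)^{-2}$. Integration gives $m(1+m)^3\ge1/4$, so $m\ge1/7$.

Let $S$ be the value of the support function of $\Omega-p/2$ at a unit vector $\rho p+z$ with $z\perp p$. Since $0,p\in\Omega$, we have $S\ge|\rho|/2$, and the bound on $m$ gives $S\ge\|z\|/7-|\rho|/2$. Hence $|\rho|\le2S$ and $\|z\|\le14S$, so $S\ge200^{-1/2}$. The ratio of the two radii is $\sqrt{3250}<60$. $\square$

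**5. The cost function at the reflected step.** We return to an arbitrary convex quadratic $f$ and a nonempty closed convex set $\Omega$. In the two lemmas we assume $\|A\|\le1$ and translate $x$ to the origin. Let $v=-\nabla f(0)$, $0<s<t<2$, $p=P(sv)$, $q=P(tv)$ and $d=q-p$. The variational characterization of the projection gives
$$v\cdot p\ge\|p\|^2/s,\qquad q\cdot d/t\le v\cdot d\le p\cdot d/s. \tag{5.1}$$
In particular,
$$D(s)=v\cdot p-\tfrac12p\cdot Ap\ge\frac{2-s}{2s}\|p\|^2 . \tag{5.2}$$

LEMMA 5.1. *If $\|A\|\le1$ and $0<s<t<2$, then*
$$D(t)\ge\Big(1-\frac{s(t-s)}{4(2-s)(2-t)}\Big)D(s).$$

*Proof.* Substituting $p=q-d$ in (5.1) gives $q\cdot d\ge t\|d\|^2/(t-s)$. Since $\|A-\frac12I\|\le\frac12$,
$$\begin{aligned}D(t)-D(s)&=v\cdot d-p\cdot Ad-\tfrac12d\cdot Ad\ \ge\ \Big(\frac1t-\frac12\Big)q\cdot d-\frac12\|p\|\|d\|\\&\ge\frac{2-t}{2(t-s)}\|d\|^2-\frac12\|p\|\|d\|\ \ge\ -\frac{t-s}{8(2-t)}\|p\|^2 .\end{aligned}$$
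The claim follows from (5.2). $\square$

For $s\in(0,1]$ and $t=2-s$, define
$$c(s)=\frac{2-s}{1+\sqrt{1-s^2(2-s)^2}} .$$
This is the smaller root of
$$s^2t\,c^2-2c+t=0. \tag{5.3}$$
For $s<1$ the left-hand side is negative at $c=1$, so $0<c(s)<1$.

LEMMA 5.2. *If $\Omega$ is subsymmetric, $\|A\|\le1$ and $0<s<1$, then $D(2-s)\ge c(s)D(s)$.*

*Proof.* Put $t=2-s$, $c=c(s)$ and $\lambda=(1-c)t/(1-st)>0$. Inequality (1.1) says that $2v\cdot d\ge\|q\|^2-\|p\|^2$. Together with (5.1), this gives
$$2v\cdot d=2(1+\lambda s)\,v\cdot d-2\lambda s\,v\cdot d\ge(1+\lambda s)\big(\|q\|^2-\|p\|^2\big)-2\lambda\,p\cdot d .$$
We insert this bound and $v\cdot p\ge\|p\|^2/s$ into the identity
$$2\big(D(t)-cD(s)\big)=2(1-c)\,v\cdot p+2v\cdot d-q\cdot Aq+c\,p\cdot Ap .$$
In an orthonormal basis of eigenvectors of $A$, with eigenvalues $\mu_i\in[0,1]$, the result is
$$2\big(D(t)-cD(s)\big)\ge\sum_i\Big(\frac\lambda s(p_i-sq_i)^2+(1-\mu_i)(q_i^2-cp_i^2)\Big).$$
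Each term is affine in $\mu_i$ and is nonnegative for $\mu_i=1$. For $\mu_i=0$ it is a quadratic form in $(p_i,q_i)$ with a positive coefficient of $q_i^2$ and with determinant
$$\Big(\frac\lambda s-c\Big)(1+\lambda s)-\lambda^2=\frac{s^2tc^2-2c+t}{s(1-st)}=0 .$$
Hence every term is nonnegative. $\square$

THEOREM 5.3. *Let $f$ be a convex quadratic function with Hessian $A$, let $\Omega$ be closed and convex, $x\in\Omega$, $0<\alpha\le\beta$ and $(\alpha+\beta)\|A\|\le2$. Then*
$$D(\beta)\ge\tfrac34D(\alpha).$$
*If $\Omega$ is subsymmetric and $s=2\alpha/(\alpha+\beta)$, then*
$$D(\beta)\ge c(s)D(\alpha)\ge c_*D(\alpha),$$
*where $c_*=0.9026\ldots$ is the real root of $16c^3-11c^2-2c-1$. None of the constants $3/4$, $c(s)$, $c_*$ can be increased, even for $n=2$ and positive definite $A$. The last two are sharp already for bound constraints.*

*Proof.* The case $\alpha=\beta$ is trivial. Otherwise, multiplying $f$ by $(\alpha+\beta)/2$ reduces the statement to $\|A\|\le1$ and the steps $s$ and $t=2-s$. The bounds with $3/4$ and $c(s)$ then follow from Lemmas 5.1 and 5.2.

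The function $c(s)<1$ tends to $1$ at both ends of $(0,1)$, so it has an interior minimum. In the variable $z=cs$, (5.3) becomes $z^3-2cz^2+z+2c(c-1)=0$, and at the minimum this cubic has a multiple root. Its discriminant is
$$4(c-1)^2(16c^3-11c^2-2c-1).$$
The last factor has only one real root, so $\min c(s)=c_*$.

*Sharpness of $c(s)$.* Let $c=c(s)$ and $\rho=(1-s)/(1-cs^2)\in(0,1)$. Take $x=0$, $A=\operatorname{diag}(1,0)$ and
$$v=\big(\sqrt{1-\rho^2},\,\rho\big),\qquad e=(0,1),\qquad\Omega=\{y:(v+e)\cdot(y-sv)\le0\}.$$
Then $p=sv$ and $q=v-(1-s)e$, so that
$$2D(s)=st+s^2\rho^2,\qquad2D(t)=1-2(1-s)\rho+\rho^2 .$$
By (5.3), $(1-cst)(1-cs^2)=(1-s)^2$, and therefore $D(t)=cD(s)>0$. A rotation turns $\Omega$ into a bound on one variable, and a remote bound may be added on the other. Replacing $A$ by $\operatorname{diag}(1,\varepsilon)$ with $v$ fixed leaves the path unchanged and alters the ratio arbitrarily little.

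*Sharpness of $3/4$.* Let $0<\varepsilon<1$ and $\delta=(1-s)/s$. Take $x=0$, $A=I$ and
$$\Omega=\{y:y_2\ge0,\ y_2\ge\varepsilon(y_1-1)\},\qquad v=\Big(\frac1s,\,-\frac{\delta(1-\varepsilon^2)}{\varepsilon t}\Big).$$
The projections are $p=(1,0)$ and $q=(1+\delta,\varepsilon\delta)$, because $sv-p$ is a positive multiple of $(0,-1)$ and $tv-q=(\delta,-\delta/\varepsilon)$. We have $D(s)=t/(2s)$, $b=0$ and $a=s\delta^2(1-\varepsilon^2)/t$. By (2.2),
$$\frac{D(t)}{D(s)}=1-(1-\varepsilon^2)\Big(\frac{1-s}{2-s}\Big)^2,$$
which tends to $3/4$ as $s,\varepsilon\to0$. $\square$

**6. Comments and conclusions.** Under bound constraints, the reflection inequality can fail for the cost function itself, but the loss is below ten percent. The same bound holds for every set found in Sections 3 and 4, and for orthogonal products of such sets, since the squares of both sides of (1.1) add over the factors. If $\alpha\le\beta\le\|A\|^{-1}$, Lemma 5.1 gives $D(\beta)\ge0.957\,D(\alpha)$ on every closed convex set. For this particular comparison, it improves the factor $0.839\ldots$ that follows from [11].

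Theorem 5.3 applies to preconditioned steps, with $\|A\|$ replaced by the largest eigenvalue of $M^{-1}A$. By Theorem 3.1, bound constraints remain subsymmetric exactly when $M^{-1}$ has no positive off-diagonal entry. If all preconditioners are admitted, their best constant drops to $3/4$, because the wedge in the last example is an affine image of a quadrant. The bodies of Theorem 4.3 keep the constant $c_*$ for every $M$.

Our estimates compare single steps from a common point, not whole sequences of iterates. We have also not obtained a description, in terms of the boundary, of all nonpolyhedral sets in dimension $n\ge3$ that are subsymmetric for one fixed inner product. For these, Lemma 2.1 remains the criterion.
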